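# The Price of Non-overlapping in Structural Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural resolution splits a derivation into term-matching steps, which leave the variables of the goal alone, and substitution steps, which instantiate them. Fu and Komendantskaya showed that it agrees with SLD-resolution on productive, non-overlapping programs, and that their realizability transformation puts every program into this class. The transformed program spends one substitution step on every resolution step.

We determine how far this can be improved in the worst case. We give a three-clause program, and partially instantiated queries that each have a single SLD-derivation, of length $n+1$. Every non-overlapping program with the same successful queries needs $\Omega(n/\log(2w/n))$ substitution steps on almost all of these queries, if it may use $w\ge n$ term-matching steps. A new transformation, applicable to every program, attains this bound for $56n\le w\le 2^n$. Thus realizability is optimal up to a constant factor when $w$ is linear, and polynomial $w$ saves exactly a logarithmic factor. If productivity is required but heads may overlap, linear $w$ suffices to bring the number of substitution steps down to $h(n)+1$, for any computable, non-decreasing, unbounded $h$.

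## 1 Introduction

An SLD-resolution step instantiates a goal and replaces one of its atoms by the body of a clause. Structural resolution (S-resolution) [9, 10] does these two things separately. It applies *term-matching* steps $\to$ for as long as it can, makes one *substitution* step $\hookrightarrow$, and repeats.

**Example 1.** The program $\Phi_\neg$ relates a list of bits to its complement:

$$
\begin{aligned}
\kappa_1 &:\ \Rightarrow \mathrm{Neg}(\mathrm{nil},\mathrm{nil})\\
\kappa_2 &:\ \mathrm{Neg}(x,y)\Rightarrow \mathrm{Neg}([0|x],[1|y])\\
\kappa_3 &:\ \mathrm{Neg}(x,y)\Rightarrow \mathrm{Neg}([1|x],[0|y])
\end{aligned}
$$

The following query takes two substitution steps:

$$
\begin{aligned}
\{\mathrm{Neg}([0,x],[y,0])\}&\hookrightarrow_{\kappa_2}\{\mathrm{Neg}([0,x],[1,0])\}\to_{\kappa_2}\{\mathrm{Neg}([x],[0])\}\\
&\hookrightarrow_{\kappa_3}\{\mathrm{Neg}([1],[0])\}\to_{\kappa_3}\{\mathrm{Neg}(\mathrm{nil},\mathrm{nil})\}\to_{\kappa_1}\emptyset .
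\end{aligned}
$$

Fu and Komendantskaya [6] proved that S-resolution and SLD-resolution agree on programs that are *productive* (term matching terminates) and *non-overlapping* (no two heads have a common instance). Their *realizability transformation* $F$ gives any program both properties, by adding an argument that records the proof.

In a non-overlapping program, term-matching steps involve no choice of clause and can be performed on different atoms independently. All search, and all communication between atoms, takes place in the substitution steps. One would therefore like these steps to be few. However, $F$ turns a refutation of length $n$ into $n$ substitution steps alternating with $n$ term-matching steps [6, Section 4]. Sometimes another program does much better.

**Example 2.** Replace complement by equality in Example 1. The resulting relation is defined by the usual clauses for a list of bits, $\mathrm{BList}$, together with

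$$\mathrm{Eq}(x,y),\mathrm{BList}(x)\Rightarrow \mathrm{Same}(x,y)\qquad\qquad \Rightarrow\mathrm{Eq}(x,x).$$

This program is productive and non-overlapping. Take two lists of length $n$ such that, at each position, one holds a bit and the other a fresh variable. A single substitution step binds all $n$ variables, and term matching finishes the proof.

We show that no non-overlapping program can treat $\mathrm{Neg}$ this efficiently. Call the number of term-matching steps the *work*. For a source refutation of length $n$, we obtain the following worst-case numbers of substitution steps.

| Target program | Work $O(n)$ | Work $O(n^d)$, fixed $d>1$ |
|---|---|---|
| $F(\Phi)$, from [6] | $n$ | $n$ |
| best non-overlapping program, productive or not | $\Theta(n)$ | $\Theta(n/\log n)$ |
| productive program, overlaps allowed | at most $h(n)+1$ | at most $h(n)+1$ |

Here $h$ is any computable, non-decreasing, unbounded function, and it cannot be replaced by a constant. In this measure the two hypotheses of [6] have very different prices. Productivity costs almost nothing, whereas non-overlapping accounts for the full cost of realizability.

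Three lines of earlier work are closest to ours.

– The realizability transformation is developed further in [7], and a transformation of the same kind is applied to type analysis in [5]. These papers prove productivity and preservation of semantics. We know of no earlier lower bound on substitution steps that holds for all equivalent programs.

– Apt and Etalle [2] give conditions under which unification can be replaced by iterated matching. Their matching may bind the output variables of a query, which a $\to$-step cannot do.

– Codish and Shapiro [3] compile alternatives into conjunctions of processes. Our upper bound uses this idea, together with the representation of goals as terms that is familiar from binarization [12].

In Section 2 we represent S-refutations by proof terms with marked nodes. Section 3 proves the lower bound. It allows the target program to use new predicates, function symbols and arguments, repeated variables in heads, and existential variables in bodies. Section 4 gives the matching *lookahead transformation*, and Section 5 treats overlapping programs. The longer proofs are in the appendices.

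## 2 A Cost Model for S-Resolution: Refutations as Marked Proofs

Programs are finite sets of Horn clauses $\kappa: B_1,\dots,B_r\Rightarrow C$, whose quantifiers we omit. All programs and queries draw on a common supply of function symbols, with infinitely many of each arity. Goals are finite multisets of atoms. Logarithms are to base 2.

**Definition 1 (Reductions [6]).** Let $\kappa:\underline B\Rightarrow C$ be a freshly renamed clause, and consider a goal $G\uplus\{A\}$.

- *Term matching:* $G\uplus\{A\}\to_\kappa G\uplus\{\sigma\underline B\}$ if $\sigma C= A$, where $\sigma$ binds only variables of $C$.
- *Unification:* $G\uplus\{A\}\leadsto_\kappa \gamma(G\uplus\{\underline B\})$ if $\gamma$ is a most general unifier (mgu) of $C$ and $A$.
- *Substitution:* $G\uplus\{A\}\hookrightarrow_\kappa \gamma(G\uplus\{A\})$ for such a $\gamma$.

A program is *productive* if it has no infinite $\to$-reduction. It is *non-overlapping* if the heads of distinct clauses have no common instance.

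An *SLD-refutation* of $A$ is a reduction $\{A\}\leadsto^*\emptyset$. We use three standard facts [1]. SLD-resolution is sound and complete. Every SLD-refutation can be replaced by a leftmost one with the same length and, up to renaming, the same answer. Solving equations one after another yields an mgu of the whole system. We take mgus to be idempotent and to introduce no new variables.

**Definition 2 (Cost).** An *S-refutation* of $A$ is a finite sequence of $\to$- and $\hookrightarrow$-steps from $\{A\}$ to $\emptyset$ in which $\hookrightarrow$ is applied only to $\to$-normal forms. It has *cost* $(s,w)$ if it contains at most $s$ substitution steps and at most $w$ term-matching steps.

These are the successful LP-Struct reductions of [6]. As there, any atom may be selected. We count reduction steps, whatever the size of the terms involved.

**Definition 3 (Simulation).** Let $P$ be a predicate of $\Phi$. Let $I(\underline x)$ be an atom containing the variables $\underline x$ and possibly some auxiliary variables. A program $\Psi$ *simulates* $\Phi$ at $P$ with *interface* $I$ if, for all terms $\underline t$ not containing the auxiliary variables,

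$$\Phi\vdash\{P(\underline t)\}\leadsto^*\emptyset\quad\text{iff}\quad\Psi\vdash\{I(\underline t)\}\leadsto^*\emptyset .$$

For example, $F(\Phi)$ simulates $\Phi$ with interface $P(\underline x,y)$ [6, Section 3]. The definition requires no relation between the clauses or derivations of the two programs.

A *proof term* is a finite tree $p=\kappa\,p_1\cdots p_r$, where $r$ is the length of the body of $\kappa$. Give each node $v$ its own copy of its clause, and call the head of that copy $C_v$. For a query $A$, put $A_v=A$ if $v$ is the root. If $v$ is an $i$-th child, let $A_v$ be the $i$-th body atom of its parent. We say that $p$ *fits* $A$ if the equations $A_v=C_v$ have a common unifier.

A set $V$ of nodes is *closed* if it contains all ancestors of its members. We then write $\theta_V$ for an mgu of $\{A_v=C_v: v\in V\}$.

**Definition 4 (Marked Proofs).** Suppose $p$ fits $A$. A *schedule* lists a closed set of nodes, with parents before children. A node $v$ of a schedule *matches* if $\theta_VA_v$ is an instance of $C_v$, where $V$ is the set of nodes before $v$.

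An *$(s,w)$-proof* is a pair $(p,M)$, where $p$ has at most $w$ nodes and $M$ is a set of at most $s$ *marked* nodes. It *runs* on $A$ if $p$ fits $A$ and there is a schedule of all nodes in which every unmarked node matches.

**Lemma 1.**

1. *(Monotonicity.) If $\theta_VA_v$ is an instance of $C_v$, then so is $\theta A_v$ for every unifier $\theta$ of the equations of $V$.*
2. *(Postponement.) Suppose that $u$ immediately precedes $v$ in a schedule, that $u$ matches, and that $u$ is not the parent of $v$. Exchanging $u$ and $v$ gives a schedule in which every node that matched still matches.*

*Proof.* Part 1 holds because $\theta A_v$ is an instance of $\theta_VA_v$. For part 2, let $V$ be the set of nodes before $u$. Since $u$ matches, resolving it binds only variables of its own clause copy. These do not occur in $\theta_VA_v$, so the atom at $v$ is the same in both schedules. Node $u$ still matches by part 1, and all other nodes keep their sets of predecessors. ∎

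**Lemma 2.** *Let $\Psi$ be non-overlapping. If $A$ has an S-refutation of cost $(s,w)$, then some $(s,w)$-proof runs on $A$.*

*Proof.* After a step $\hookrightarrow_\kappa$, the selected atom is an instance of the head of $\kappa$ and of no other head. It is therefore reduced by $\to_\kappa$ before the next normal form is reached. Term-matching steps on different atoms commute, so we may assume that this happens at once. The two steps together form a $\leadsto_\kappa$-step, whose node we mark. Every other $\to$-step is a $\leadsto$-step at a matching node. ∎

**Lemma 3 (Counting).** *Let $\Psi$ be non-overlapping with $k$ clauses, let $1\le s\le w$, and put*

$$H=s\log(2kw/s).$$

*For every query $A$, at most $2^{2H}$ different $(s,w)$-proofs run on $A$.*

*Proof.* We encode such a proof $(p,M)$ by executing it in a canonical order. The root is *opened* at the start. When a node is resolved, its children are opened from left to right. On opening a node, write its clause if it is marked, and write $*$ otherwise. At each step, resolve the earliest opened unresolved node that is marked or whose current atom is an instance of some head of $\Psi$.

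This procedure resolves all nodes. Indeed, take a schedule witnessing that $(p,M)$ runs on $A$. Its first node that is still unresolved has been opened, and it is either marked or, by monotonicity, matches now.

The procedure can be replayed from $A$ and the written word. The clause of a marked node is read from the word. Suppose the current atom of an unmarked node is an instance of a head $C$. Since $p$ fits $A$, this atom also unifies with the head of the node's own clause. By non-overlapping, that head is $C$.

After padding with $*$, the word has length $w$ and at most $s$ letters other than $*$. The number of such words is

$$\sum_{i\le s}\binom wi k^i\le (3kw/s)^s\le(2kw/s)^{2s}.\qquad ∎$$

## 3 Lower Bound for Non-overlapping Programs

Throughout this section, $\Psi$ is a non-overlapping program with $k$ clauses that simulates $\Phi_\neg$ with interface $I(x,y)$. We do not assume that $\Psi$ is productive. Fix integers $1\le n\le w$ and $1\le s\le w$, and let $H$ be as in Lemma 3.

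**Definition 5 (Test Queries).** Let $X=\{x_1,\dots,x_n,y_1,\dots,y_n\}$ and

$$Q=I([x_1,\dots,x_n],[y_1,\dots,y_n]).$$

For $a\in\{0,1\}^n$, put $a(x_i)=a_i$ and $a(y_i)=1-a_i$. For $R\subseteq X$, obtain $Q_{a,R}$ from $Q$ by replacing each $x\in R$ with $a(x)$.

The sets $\{x_i,y_i\}$ are the *columns*. A *transversal* is a set containing exactly one variable from each column. The $4^n$ queries $Q_{a,R}$ with $R$ a transversal are the *test queries*.

In $\Phi_\neg$ itself, a test query needs no search. Exactly one clause applies at each step, and the derivation succeeds after $n+1$ steps.

**Lemma 4.** *If $p$ fits $Q$ with mgu $\theta$, then there is an $a\in\{0,1\}^n$, called the* value *of $p$, such that $\theta x=a(x)$ for all $x\in X$. Moreover:*

1. *A proof term that fits a test query $Q_{a,R}$ fits $Q$ and has value $a$.*
2. *A proof term $p$ of value $a$ fits every $Q_{a,R}$. If $(p,M)$ runs on $Q_{a,R}$, it runs on $Q_{a,R'}$ for every $R'\supseteq R$.*

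*Proof.* Let $\delta$ replace all variables by $\mathrm{nil}$. Then $p$ fits the query obtained from $Q$ by replacing each $x\in X$ with $\delta\theta x$. By simulation, the two resulting lists are complementary lists of bits. Hence each $\theta x$ is already a bit, which gives $a$.

Passing from $Q$ to $Q_{a,R}$ amounts to adding the equations $x=a(x)$, for $x\in R$, to every system of equations. Part 1 follows because the values on a transversal determine $a$. Part 2 follows because $\theta$ satisfies the added equations, and by monotonicity. ∎

Counting alone does not bound the cost of a test query. Its answer is determined by the query, and term matching can read and compute. The next lemma is the main step. It says that a marked proof either depends on few of the given bits, or works for very few choices of the positions at which they are given.

**Lemma 5 (Dichotomy).** *Let $(p,M)$ be an $(s,w)$-proof of value $a$. At least one of the following holds.*

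1. *It runs on $Q_{a,R}$ for some $R\subseteq X$ with $|R|\le n/8$.*
2. *The fraction of transversals $R$ for which it runs on $Q_{a,R}$ is at most $2^{16H-\varepsilon n}$, where $\varepsilon=2^{-40}$.*

The proof is in Appendix A. It has to deal with two difficulties. One marked node can identify arbitrarily many variables, as in Example 2. Also, the order in which the marked nodes are resolved can depend on $R$. A union bound over all $s!$ orders would lose a logarithmic factor at linear work, so we show that $2^{O(H)}$ orders suffice.

**Theorem 1 (Lower Bound).** *Let $\Psi$ be a non-overlapping program with $k$ clauses that simulates $\Phi_\neg$. Let $1\le n\le w$ and $1\le s\le w$. The fraction of test queries that have an S-refutation of cost $(s,w)$ in $\Psi$ is at most*

$$2^{\,1+18\,s\log(2kw/s)-\varepsilon n}.$$

*Proof.* Call $a$ *exceptional* if some $(s,w)$-proof of value $a$ runs on a query $Q_{a,R}$ with $|R|\le n/8$. The number of queries obtained from $Q$ by assigning bits to at most $n/8$ variables is

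$$\sum_{i\le n/8}\binom{2n}{i}2^i\ \le\ 32^{n/8}\sum_{i}\binom{2n}{i}16^{-i}\ =\ 32^{n/8}(17/16)^{2n}\ \le\ 2^{0.9n}.$$

By Lemma 3, at most $2^{2H}$ marked proofs run on each of these queries, and each proof has one value. So the fraction of exceptional $a$ is at most $2^{2H-0.1n}$.

Now fix an $a$ that is not exceptional. Suppose the test query $Q_{a,R}$ has an S-refutation of cost $(s,w)$. By Lemmas 2 and 4, some $(s,w)$-proof of value $a$ runs on $Q_{a,R}$, and hence on $Q_{a,X}$. At most $2^{2H}$ marked proofs run on the single query $Q_{a,X}$. Each of them satisfies the second alternative of Lemma 5, so together they cover at most a fraction $2^{18H-\varepsilon n}$ of the transversals. Adding the two fractions gives the bound. ∎

**Corollary 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\Psi$ be as in Theorem 1, let $w\ge n\ge n_0$, and let $s\ge1$. If at least a fraction $2^{-\varepsilon n/2}$ of the test queries have S-refutations of cost $(s,w)$, then*

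$$s\ \ge\ \frac{c\,n}{\log(2kw/n)} .$$

*Proof.* Put $\lambda=\log(2kw/n)\ge1$ and write $s=tn/\lambda$. We may assume $t\le1$, so that $s\le w$. For large $n$, Theorem 1 gives $H\ge\varepsilon n/40$. On the other hand,

$$H=\frac{tn}{\lambda}\bigl(\lambda+\log\lambda+\log(1/t)\bigr)\le tn\bigl(2+\log(1/t)\bigr).$$

Since $t(2+\log(1/t))$ tends to $0$ with $t$, this bounds $t$ below by an absolute constant. ∎

For a fixed program and $w=O(n)$, we get $s=\Omega(n)$. Thus no transformation into non-overlapping programs that keeps the work linear can improve on realizability by more than a constant factor in the worst case. The bound depends on $\Psi$ only through $k$, so the clauses and the interface may even be chosen separately for each $n$.

## 4 Lookahead Transformation

We now attain the bound. Term matching will list all sequences of $b$ resolution steps, recording their equations without solving them. One substitution step then selects a sequence, solves its equations, and dismisses all the other sequences.

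Let $\Phi$ have $m\ge1$ clauses. Represent its predicates by distinct function symbols, so that a goal can be written as a list. For the $i$-th clause $\underline B\Rightarrow C$, put

$$l_i=[C\,|\,z_i],\qquad r_i=[\underline B\,|\,z_i],$$

with $z_i$ fresh. Also put $l_0=r_0=\mathrm{nil}$. Different pairs use disjoint variables. Unifying a goal with $l_i$ and passing to $r_i$ performs a leftmost resolution step if $i\ge1$, and leaves the empty goal unchanged if $i=0$.

**Definition 6 (Lookahead Transformation).** The program $L(\Phi)$ consists of clause (0) for each predicate $P$ of $\Phi$, and clauses (1)–(11). The other predicates are new, $\langle\cdot,\cdot,\cdot,\cdot\rangle$ is a function symbol, and $T_i$ abbreviates $\langle d,r_i,[g|u],[l_i|v]\rangle$. The displayed variables do not occur in any $l_i$ or $r_i$.

$$
\begin{array}{rrl}
(0)&\mathrm{Run}(c,[P(\underline x)])&\Rightarrow P(\underline x)\\
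(1)&&\Rightarrow\mathrm{Run}(c,\mathrm{nil})\\
(2)&\mathrm{Grow}(c,[\langle \mathrm{succ}(c),[x|y],\mathrm{nil},\mathrm{nil}\rangle],\mathrm{nil},\mathrm{nil},\mathrm{nil})&\Rightarrow\mathrm{Run}(c,[x|y])\\
(3)&\mathrm{Grow}(c,[T_0,\dots,T_m|t],o,f,q)&\Rightarrow\mathrm{Grow}(c,[\langle\mathrm{succ}(d),g,u,v\rangle|t],o,f,q)\\
(4)&\mathrm{Grow}(c,t,[\langle z,g,[f|u],[q|v]\rangle|o],[z|f],[\mathrm{off}|q])&\Rightarrow\mathrm{Grow}(c,[\langle0,g,u,v\rangle|t],o,f,q)\\
(5)&\mathrm{Offer}(c,o,\mathrm{nil},\mathrm{nil}),\ \mathrm{Some}(f)&\Rightarrow\mathrm{Grow}(c,\mathrm{nil},o,f,q)\\
(6)&\mathrm{Pick}(z,[f|u],[q|v],c,g),\ \mathrm{Offer}(c,o,[z|f],[\mathrm{off}|q])&\Rightarrow\mathrm{Offer}(c,[\langle z,g,u,v\rangle|o],f,q)\\
(7)&&\Rightarrow\mathrm{Offer}(c,\mathrm{nil},f,q)\\
(8)&&\Rightarrow\mathrm{Pick}(\mathrm{off},u,v,c,g)\\
(9)&\mathrm{Run}(c,g)&\Rightarrow\mathrm{Pick}(\mathrm{on},u,u,c,g)\\
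(10)&&\Rightarrow\mathrm{Some}([\mathrm{on}|f])\\
(11)&\mathrm{Some}(f)&\Rightarrow\mathrm{Some}([\mathrm{off}|f])
\end{array}
$$

The size of $L(\Phi)$ is linear in that of $\Phi$. For $b\ge1$, write $\beta=\mathrm{succ}^{b-1}(0)$ and $N=(m+1)^b$.

**Lemma 6.** *Let $g$ have the form $[t|t']$. In at most $3N+2$ term-matching steps, $\{\mathrm{Run}(\beta,g)\}$ reduces to a normal form consisting of:*

- *an atom $\mathrm{Pick}(z_\omega,u_\omega,v_\omega,\beta,g_\omega)$ for each $\omega\in\{0,\dots,m\}^b$, where the* flags *$z_\omega$ are distinct fresh variables;*
- *an atom $\mathrm{Some}(f)$, where $f$ lists all the flags.*

*For $\omega=i_1\cdots i_b$, there are fresh, pairwise variable-disjoint copies $(l^j,r^j)$ of $(l_{i_j},r_{i_j})$ such that $g_\omega=r^b$ and the equation $u_\omega=v_\omega$ decomposes into*

$$g=l^1,\quad r^1=l^2,\quad\dots,\quad r^{b-1}=l^b,\qquad z_{\omega'}=\mathrm{off}\ \ (\omega'\ne\omega).\tag{$*$}$$

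*Proof.* Clause (3) traverses the complete $(m+1)$-ary tree of depth $b$, using the second argument of $\mathrm{Grow}$ as a stack. It adds one equation of the chain at each level. At a leaf, clause (4) creates a flag and records that all earlier flags must be $\mathrm{off}$. Clause (6) visits the leaves in reverse order and records the same for all later flags.

Clause (3) is used at most $N-1$ times, clauses (4) and (6) are used $N$ times each, and (2), (5) and (7) once each. The result is in normal form because the flags are variables. ∎

**Theorem 2.** *Let $A$ be an atom whose predicate occurs in $\Phi$, and let $b\ge1$.*

1. *$L(\Phi)$ is productive and non-overlapping.*
2. *If an SLD- or S-refutation of $A$ or of $\mathrm{Run}(\beta,[A])$ in $L(\Phi)$ has answer $\gamma$, then $\gamma A$ is a logical consequence of $\Phi$.*
3. *Suppose $A$ has an SLD-refutation of length $n$ in $\Phi$, and put $w=7(m+1)^b\lceil n/b\rceil$. In $L(\Phi)$, the query $\mathrm{Run}(\beta,[A])$ has an S-refutation of cost $(\lceil n/b\rceil,w)$, and $A$ itself has one of cost $(\lceil n/b\rceil+b,w)$. Both compute the same answer as the given refutation, up to renaming.*

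The proof is in Appendix B. It follows that $L(\Phi)$ simulates $\Phi$ with either of the interfaces $P(\underline x)$ and $\mathrm{Run}(\beta,[P(\underline x)])$. For any fixed $d>1$, taking $b$ to be a small multiple of $\log n$ gives work $O(n^d)$ and $O(n/\log n)$ substitution steps on the unchanged query.

**Example 3.** For the query of Example 1 and $b=2$, term matching produces sixteen $\mathrm{Pick}$ atoms. Only the one for $\kappa_2$ followed by $\kappa_3$ unifies with the head of (9). One substitution step on this atom binds both $x$ and $y$ to $1$ and turns the other fifteen flags off. Clause (8) then removes their atoms by term matching.

**Corollary 2 (Exact Trade-off).** *Fix $k\ge12$. Let $n$ be large and $56n\le w\le2^n$. Consider the non-overlapping programs with at most $k$ clauses that simulate $\Phi_\neg$, with any interface. The least $s$ for which one of them refutes all test queries at cost $(s,w)$ is*

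$$\Theta\!\left(\frac{n}{\log(w/n)}\right).$$

*The same holds if the programs must also be productive.*

*Proof.* The lower bound follows from Corollary 1; the case $s=0$ is excluded because, by Lemma 4, a refutation must instantiate the test query. For the upper bound, use the twelve-clause program $L(\Phi_\neg)$ with interface $\mathrm{Run}(\beta,[\mathrm{Neg}(x,y)])$ and $b=\lfloor\log_4(w/(14n))\rfloor$. Then $1\le b\le n$ and $b=\Theta(\log(w/n))$. Theorem 2 gives $\lceil(n+1)/b\rceil$ substitution steps and work at most $14n\cdot4^b\le w$. ∎

## 5 Productivity without Non-overlapping

When heads may overlap, term matching can itself choose among the clauses, and all equations can be solved together at the end. Further substitution steps are needed only to keep term matching finite. They can be spaced by a very slow clock.

**Theorem 3.** *Let $\Phi$ be a program, and let $h:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. There is a productive program $\Psi$ with the following properties, for every atom $A$ whose predicate occurs in $\Phi$.*

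1. *If an SLD- or S-refutation of $A$ in $\Psi$ has answer $\gamma$, then $\gamma A$ is a logical consequence of $\Phi$.*
2. *If $A$ has an SLD-refutation of length $n$ in $\Phi$, then it has an S-refutation of cost $(h(n)+1,\,3n+3)$ in $\Psi$, with the same answer up to renaming.*

The construction is in Appendix C. The assumption that $h$ is unbounded cannot be removed. Recall that there are programs for which success is undecidable [13].

**Theorem 4.** *Suppose that it is undecidable whether a query $P(\underline t)$ succeeds in $\Phi$. Let $\Psi$ be productive, and suppose that $I(\underline t)$ has an S-refutation in $\Psi$ exactly when $P(\underline t)$ succeeds in $\Phi$. Then no computable function of $\underline t$ bounds the least number of substitution steps in such a refutation.*

*Proof.* The S-resolution reductions from $I(\underline t)$ with at most $s$ substitution steps form a computable tree, which is finitely branching up to renaming. By productivity it has no infinite branch. It is therefore finite and can be searched completely. A computable bound on $s$ would thus decide success in $\Phi$. ∎

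## 6 Conclusions and Future Work

We determined how many substitution steps S-resolution needs, in the worst case, once a program has been made non-overlapping. For a refutation of length $n$ and work $w$, the answer has order $n/\log(w/n)$ throughout the range from a sufficiently large multiple of $n$ to $2^n$. The realizability transformation is optimal at the linear end of this range, and the lookahead transformation is optimal along all of it. Productivity alone forces only that the number be unbounded.

Several questions remain. Our constant $\varepsilon$ is very small, so the lower bound is of asymptotic interest only. Its proof relies on variables in the query, and we do not know the trade-off for ground queries to programs with existential variables. Finally, our transformations preserve successful derivations and their answers, but we make no claim about finite failure or infinite derivations. It would be useful to know whether the same savings are compatible with the coinductive semantics of [10].

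## A Proof of Lemma 5

Fix an $(s,w)$-proof $(p,M)$ of value $a$. In this appendix, $A_v$ and $\theta_V$ always refer to the query $Q$.

**Definition 7 (Blocks).** Let $V$ be closed. The mgu of all the equations is an instance of $\theta_V$, so for each $x\in X$ the term $\theta_Vx$ is a variable or the constant $a(x)$. Let $Z$ be the set of variables that arise in this way. The *block* of $z\in Z$ is $\{x\in X:\theta_Vx=z\}$, and these sets are the *blocks of $V$*.

All members of a block have the same value under $a$, which we call the value of $z$. For $Y\subseteq Z$, let $\sigma_Y$ replace each $z\in Y$ by its value. Adding the equations $x=a(x)$, for $x\in R$, to those of $V$ gives the mgu $\sigma_{Y(R)}\theta_V$, where $Y(R)$ consists of the variables whose blocks meet $R$.

The blocks of $V$ are disjoint. As $V$ grows, a block stays the same, merges into a larger block, or disappears because its members are bound to a constant.

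**Definition 8.** Let $U$ and $V$ be closed. A set $R\subseteq X$ *unlocks $U$ at $V$* if the nodes of $U\setminus V$ can be appended to a schedule of $V$ so that all of them match for the query $Q_{a,R}$.

The order in which these nodes are appended does not matter. Any two orders with parents first are connected by adjacent exchanges, and Lemma 1(2) applies to each exchange. By monotonicity, if $R$ unlocks $U$ at $V$, then so does $X$.

**Lemma 7 (Demands).** *Suppose $X$ unlocks $U$ at $V$. There is a set $D(V,U)$ of blocks of $V$ such that:*

1. *$R$ unlocks $U$ at $V$ if and only if $R$ meets every block in $D(V,U)$.*
2. *No member of $D(V,U)$ is a block of a closed set containing $V\cup U$.*
3. *If $V'\supseteq V$ is closed, then $X$ unlocks $U$ at $V'$, and every block in $D(V',U)$ contains a block in $D(V,U)$.*

*Proof.* *Part 1.* List $U\setminus V$ as $u_1,\dots,u_t$, with parents first. We define atoms $B_j$ and substitutions $\mu_j$, independent of $R$, with the following invariant:

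> If $u_1,\dots,u_{j-1}$ match for $Q_{a,R}$, then the current atom at $u_j$ is $\sigma_{Y(R)}B_j$.

If the parent of $u_j$ is some $u_i$, put $B_j=\mu_iA_{u_j}$. Otherwise put $B_j=\theta_VA_{u_j}$.

Taking $R=X$ shows that $\sigma_ZB_j$ is an instance of $C_{u_j}$. Since $\sigma_Z$ only relabels leaves, every position of $C_{u_j}$ is a position of $B_j$. Let $\mu_j$ send each variable of $C_{u_j}$ to the subterm of $B_j$ at the position of its leftmost occurrence.

For any $Y\subseteq Z$, the atom $\sigma_YB_j$ is an instance of $C_{u_j}$ exactly when

$$\sigma_YB_j=\sigma_Y\mu_jC_{u_j}.$$

In that case the matcher is $\sigma_Y\mu_j$ on the variables of $C_{u_j}$. The other variables of this clause copy are not in $Z$, and term matching changes no other atom. This maintains the invariant.

The atoms $B_j$ and $\mu_jC_{u_j}$ have the same image under $\sigma_Z$. They can therefore differ only at leaves, where they carry either a variable of $Z$ and its value, or two distinct variables of $Z$ with the same value. Call each such pair a *test*. The substitution $\sigma_Y$ equates the members of a test exactly when $Y$ contains all its variables. Let $D(V,U)$ consist of the blocks of the variables occurring in tests. This proves part 1. Since blocks are disjoint and non-empty, part 1 determines $D(V,U)$ uniquely.

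*Part 2.* Let $\theta$ unify the equations of $V\cup U$, so that $\theta\theta_V=\theta$. We show by induction on $j$ that $\theta\mu_j=\theta$. The definition of $B_j$ and the induction hypothesis give

$$\theta B_j=\theta A_{u_j}=\theta C_{u_j}.$$

Comparing subterms at the leftmost occurrences of the variables of $C_{u_j}$ gives $\theta\mu_j=\theta$.

Consequently $\theta B_j=\theta\mu_jC_{u_j}$, so $\theta$ equates the members of every test. Each block in $D(V,U)$ has thus been bound to a constant or merged with another block.

*Part 3.* Suppose $R$ unlocks $U$ at $V$. Schedule $V$, then $U\setminus V$, then the rest of $V'$. No node of $U\setminus V'$ is the parent of a node of $V'$. By Lemma 1(2), we can move the nodes of $U\setminus V'$ behind all nodes of $V'$, starting with the last one, and they still match. So $R$ unlocks $U$ at $V'$. In particular this holds for $R=X$.

Now let $K'\in D(V',U)$. The set $X\setminus K'$ does not unlock $U$ at $V'$, so it does not unlock $U$ at $V$. It therefore misses some $K\in D(V,U)$, which means that $K\subseteq K'$. ∎

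Call a block $K$ *small* if $|K|<32$, and give it the *weight* $\max(0,32-|K|)$. Let $D^\circ(V,U)$ be the set of small blocks in $D(V,U)$, and let $\varphi(V,U)$ be their total weight.

**Lemma 8.** *In the situation of Lemma 7(3), $\varphi(V',U)\le\varphi(V,U)$. If equality holds, then $D^\circ(V',U)=D^\circ(V,U)$.*

*Proof.* Assign to each $K'\in D(V',U)$ a block $K\in D(V,U)$ contained in it. The assignment is injective because the blocks $K'$ are disjoint, and $K'$ weighs at most as much as $K$. This gives the inequality.

If equality holds, every small block of $D(V,U)$ is assigned to some $K'$, and the two blocks of each assigned pair have equal weight. Nested blocks of equal positive weight coincide. ∎

We next group the nodes of $p$ according to the marked nodes that need them.

**Definition 9 (Gates).** The *gates* are the members of $M$ and one extra symbol $\top$. For $g\in M$, let $U_g$ be the set of proper ancestors of $g$, and put $W_g=U_g\cup\{g\}$. Let $U_\top=W_\top$ be the set of all nodes. For an ordering $\pi$ of the gates, put

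$$V^\pi_g=\bigcup\{W_{g'}: g'\text{ precedes }g\text{ in }\pi\}.$$

The ordering is *good for $R$* if $R$ unlocks $U_g$ at $V^\pi_g$ for every gate $g$.

**Lemma 9.** *$(p,M)$ runs on $Q_{a,R}$ if and only if some ordering is good for $R$.*

*Proof.* Given a good ordering, treat the gates in turn. For a gate $g$, append the nodes of $U_g\setminus V^\pi_g$, and then $g$ itself if it is a node not yet listed. This schedules all nodes, and every unmarked node matches.

Conversely, take a schedule in which every unmarked node matches. Let $\pi=g_1,g_2,\dots$ list the marked nodes in their order of occurrence, followed by $\top$. The *stage* of a node is the least $i$ such that it belongs to $W_{g_i}$.

Suppose that $u$ precedes $v$ but has a larger stage. Then $u$ is not an ancestor of $v$, because the sets $W_g$ are closed. Also, $u$ is not marked. For if $u=g_i$, then $v\in W_{g_j}$ for some $j<i$, so $v$ occurs no later than $g_j$ and hence before $u$.

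We can therefore sort the schedule by stage, exchanging adjacent inverted pairs by Lemma 1(2). In the sorted schedule, the nodes of $U_g\setminus V^\pi_g$ come directly after those of $V^\pi_g$. They are unmarked, since every marked member of $U_g$ is an earlier gate. Hence they match, and $\pi$ is good for $R$. ∎

Call an ordering $\pi$ *admissible* if it is good for $X$. Its *demanded blocks* are the members of the sets $D(V^\pi_g,U_g)$. Let $\mathcal K(\pi)$ be the family of its small demanded blocks, and put $d^\pi_g=\varphi(V^\pi_g,U_g)$.

An admissible ordering *suits* $R$ if $R$ meets every member of $\mathcal K(\pi)$. An ordering that is good for $R$ is admissible and suits $R$. An ordering is *optimal for $R$* if it minimizes $\sum_gd^\pi_g$ among the orderings that suit $R$.

The next proof adapts the classical argument that an acyclic orientation of a graph is determined by its out-degrees (cf. [8, 11]).

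**Lemma 10.** *As $R$ ranges over the subsets of $X$ and $\pi$ over the orderings optimal for $R$, the family $\mathcal K(\pi)$ takes at most $2^{16H}$ values.*

*Proof.* We first show that the vector $d^\pi$, indexed by the gates, determines $\mathcal K(\pi)$. Let $\pi$ be optimal for $R$, and let $\pi'\neq\pi$ be admissible with $d^{\pi'}=d^\pi$.

Let $g$ be the gate of $\pi'$ at the first place where the two orderings differ. Then $V^{\pi'}_g\subseteq V^\pi_g$. Since $d^{\pi'}_g=d^\pi_g$, Lemma 8 gives

$$D^\circ(V^{\pi'}_g,U_g)=D^\circ(V^\pi_g,U_g).$$

Obtain $\pi''$ from $\pi$ by moving $g$ forward to its place in $\pi'$. Then $V^{\pi''}_g=V^{\pi'}_g$, and $V^{\pi''}_{g'}\supseteq V^\pi_{g'}$ for every other gate $g'$. By admissibility of $\pi'$ and Lemma 7(3), $\pi''$ is admissible.

It also suits $R$. At $g$, the small demanded blocks are those of $\pi$. At any other gate, each small demanded block contains a block demanded under $\pi$, which is then small and is met by $R$.

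By Lemma 8, no entry of the weight vector has increased. By optimality, none has decreased. So $\pi''$ is optimal for $R$, we have $d^{\pi''}=d^\pi$, and Lemma 8 gives $\mathcal K(\pi'')=\mathcal K(\pi)$. Moreover, $\pi''$ shares a longer prefix with $\pi'$ than $\pi$ does. Repeating the move eventually reaches $\pi'$, so $\mathcal K(\pi')=\mathcal K(\pi)$.

It remains to count the weight vectors. Along an admissible ordering the sets $V^\pi_g$ increase, so any two demanded blocks are nested or disjoint. By Lemma 7(2), no block is demanded twice. A family of distinct non-empty subsets of a $2n$-element set, any two nested or disjoint, has fewer than $4n$ members. Each block weighs at most $31$, so $\sum_gd^\pi_g\le124n$.

There are at most $s+1\le2s$ gates. Using $n,s\le w$, the number of vectors is at most

$$\binom{124n+2s}{2s}\le(189w/s)^{2s}\le(2w/s)^{16s}\le2^{16H}.\qquad ∎$$

*Proof of Lemma 5.* Assume that the first alternative fails, and let $\pi$ be admissible. Its inclusion-minimal demanded blocks are pairwise disjoint. Choosing one variable from each gives a set $R'$ that meets every demanded block. By Lemmas 7(1) and 9, $(p,M)$ runs on $Q_{a,R'}$. Hence there are more than $n/8$ minimal demanded blocks.

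At most $2n/32=n/16$ of them are not small. So $\mathcal K(\pi)$ contains more than $n/16$ pairwise disjoint small blocks.

A block contains at most one variable from each column, because the two variables of a column have different values. Each of our disjoint small blocks shares a column with at most $31$ of the others. Choosing greedily, we find at least $n/512$ of them whose sets of columns are pairwise disjoint.

A uniformly random transversal misses each chosen block with probability at least $2^{-31}$, and these events are independent. The probability that it meets every member of $\mathcal K(\pi)$ is therefore at most

$$(1-2^{-31})^{n/512}\le2^{-\varepsilon n}.$$

Finally, suppose that $(p,M)$ runs on $Q_{a,R}$. By Lemma 9 some ordering suits $R$, and hence some ordering is optimal for $R$. Thus $R$ meets every member of one of the at most $2^{16H}$ families of Lemma 10. A union bound gives the second alternative. ∎

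## B Proof of Theorem 2

*Part 1.* Non-overlapping is immediate from the heads. For productivity, note that term matching reduces different atoms independently. By König's lemma, it suffices to exclude an infinite chain of atoms, each produced by reducing the previous one.

Clauses (6) and (11) recurse on a proper subterm. For $\mathrm{Grow}$, give a stack entry $\langle d,g,u,v\rangle$ the measure $(m+2)^{|d|}$, where $|d|$ is the size of $d$. Entries of any other form have measure $0$. Clauses (3) and (4) decrease the sum of these measures. An infinite chain would therefore contain infinitely many $\mathrm{Run}$ atoms.

However, clause (2) starts with an empty list $o$, and every entry added to it has a fresh variable as its flag. Term matching never instantiates that variable. So no $\mathrm{Pick}$ atom descending from a $\mathrm{Run}$ atom can be reduced, and no chain contains two $\mathrm{Run}$ atoms.

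*Part 2.* Call a ground term *valid* if it is a list of ground atoms provable from $\Phi$. If a ground instance of a pair $(l_i,r_i)$ has a valid second component, then its first component is valid too.

We show by induction on ground proofs that if $\mathrm{Run}(c,g)$ is provable from $L(\Phi)$, then $g$ is valid. This is clear if the proof consists of clause (1). Otherwise it starts with clause (2). Then $c$ must be a numeral, since otherwise repeated use of (3) reaches a $\mathrm{Grow}$ atom to which no clause applies.

By non-overlapping, the proof follows the reduction in Lemma 6, and so it proves a ground instance of the normal form described there. Its $\mathrm{Some}$ atom forces some flag $z_\omega$ to be $\mathrm{on}$. The corresponding $\mathrm{Pick}$ atom must then be proved by (9). Hence the equations $(*)$ hold, and $\mathrm{Run}(c,g_\omega)$ has a smaller proof. By induction $g_\omega$ is valid. Reading $(*)$ backwards shows that $g$ is valid.

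Both kinds of refutation are sound, and (0) is the only clause for a predicate of $\Phi$. Replacing the variables of $\gamma A$ by fresh constants now gives part 2.

*Part 3.* Take a leftmost refutation with the same length and answer. List the indices of its clauses, pad the list with zeros to length $b\lceil n/b\rceil$, and cut it into words of length $b$. We simulate one word $\omega$ in each round.

A round starts from $\mathrm{Run}(\beta,g)$, where $g$ is the current non-empty goal of the leftmost refutation. Reduce to the normal form of Lemma 6, and apply a substitution step to the atom for $\omega$, using clause (9). Its mgu sets $z_\omega$ to $\mathrm{on}$, sets all other flags to $\mathrm{off}$, and solves the chain in $(*)$. On the variables of $g$, this has the effect of the resolution steps in $\omega$, and $g_\omega$ becomes the goal that they reach.

At most $2N$ further term-matching steps, using (8)–(11), leave only the $\mathrm{Run}$ atom for the next round. Each round thus takes one substitution step and at most $5N+2\le6N$ term-matching steps. Clause (1) finishes the refutation.

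If we start from $A$, we first apply (0), which leaves the depth parameter as a variable. In the first round, term matching then stops whenever the top stack entry has a variable as its depth. We make $b-1$ substitution steps with clause (3), and then one with clause (4). These instantiate the parameter to $\beta$ and, up to renaming, bind nothing else. All other steps are as before.

In both cases the work is at most $6N\lceil n/b\rceil+2\le7N\lceil n/b\rceil$. ∎

## C Proof of Theorem 3

Let $T(j)$ be the least $i$ with $h(i)>j$. This function is total and computable, and $T(h(n))>n$. Choose a deterministic counter machine that halts on every input $j$ and takes at least $T(j)$ steps to do so. A machine that computes $T(j)$ in an initially empty counter will serve.

Write configurations as terms $q(c_1,\dots,c_r)$, with the counters in unary. Put $\mathrm{init}(j)=q_0(j,0,\dots,0)$, and let $q_f$ be the halting state. An instruction is represented by pairs of patterns $(\alpha,\alpha')$, for the configurations before and after it. An increment needs one pair. A test-and-decrement needs two, with patterns $0$ and $\mathrm{succ}(c)$ at the tested counter.

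A *clock* $\langle j,t,d,\alpha\rangle$ holds an input, a time bound, the remaining time and a configuration. When time runs out, it restarts the machine with a larger bound. Restarting in order to obtain termination from arbitrary configurations is a classical device (cf. [4]).

Let $l_i,r_i$ be as in Section 4, and let $\underline y$ abbreviate $g,u,v$. The program $\Psi$ has the following clauses, for every predicate $P$ of $\Phi$, every $1\le i\le m$, and every instruction pair $(\alpha,\alpha')$:

$$
\begin{array}{rrl}
(a)&\mathrm{Step}(\langle0,0,0,\mathrm{init}(0)\rangle,[P(\underline x)],\mathrm{nil},\mathrm{nil})&\Rightarrow P(\underline x)\\
(b)&\mathrm{Tick}(c,r_i,[g|u],[l_i|v])&\Rightarrow\mathrm{Step}(c,g,u,v)\\
(c)&\mathrm{Eq}([g|u],[\mathrm{nil}|v])&\Rightarrow\mathrm{Step}(c,g,u,v)\\
(d)&&\Rightarrow\mathrm{Eq}(x,x)\\
(e)&\mathrm{Step}(\langle j,t,d,\alpha'\rangle,\underline y)&\Rightarrow\mathrm{Tick}(\langle j,t,\mathrm{succ}(d),\alpha\rangle,\underline y)\\
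(f)&\mathrm{Step}(\langle j,\mathrm{succ}(t),\mathrm{succ}(t),\mathrm{init}(j)\rangle,\underline y)&\Rightarrow\mathrm{Tick}(\langle j,t,0,x\rangle,\underline y)\\
(g)&\mathrm{Wait}(z,j,\underline y)&\Rightarrow\mathrm{Tick}(\langle j,t,\mathrm{succ}(d),q_f(\underline c)\rangle,\underline y)\\
(h)&\mathrm{Step}(\langle\mathrm{succ}(j),0,0,\mathrm{init}(\mathrm{succ}(j))\rangle,\underline y)&\Rightarrow\mathrm{Wait}(\mathrm{on},j,\underline y)
\end{array}
$$

*Productivity.* Clause (g) produces an irreducible atom, since $z$ is fresh. An infinite term-matching chain would therefore eventually use only (b), (e) and (f), with a fixed term $j$. Clause (e) decreases the remaining time, so (f) would be used infinitely often. The time bound grows with each use, so the instruction patterns would admit arbitrarily long runs from $\mathrm{init}(j)$.

Write $j=\mathrm{succ}^i(j')$, where $j'$ is not of the form $\mathrm{succ}(\cdot)$. If $j'\ne0$, neither pattern of a test matches $j'$. In either case, replacing $j'$ by $0$ at the base of the first counter turns these runs into runs on input $i$. This contradicts the fact that the deterministic machine halts on $i$.

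*Part 1.* Consider a provable ground $\mathrm{Step}$, $\mathrm{Tick}$ or $\mathrm{Wait}$ atom whose last arguments are $g,u,v$. We show by induction on its proof that $u=v$ and that $g$ is valid in the sense of Appendix B. For (c), clause (d) forces $g=\mathrm{nil}$ and $u=v$. For (b), the induction hypothesis gives $u=v$ and $g=l_i$, with $r_i$ valid, for the ground instance in question. Hence $g$ is valid. Clauses (e)–(h) leave these arguments unchanged. Clause (a) now gives the claim, after replacing the variables of the answer by fresh constants.

*Part 2.* Take a leftmost refutation using the clauses $i_1,\dots,i_n$. Apply (a). Then apply (b) for each of these indices in turn, advancing the clock after each application. Advancing the clock takes either one step by (e) or (f), or a step by (g), a substitution step that sets $z$ to $\mathrm{on}$, and a step by (h).

Finally apply (c). The resulting $\mathrm{Eq}$ atom contains the equations of the leftmost refutation. At most one substitution step solves them and produces its answer, and (d) then gives the empty goal. All substitution steps occur at $\to$-normal forms, and the work is at most $3n+3$.

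The clock passes from input $j$ to input $j+1$ only after the machine has halted on $j$, which takes at least $T(j)$ ticks. There are $n<T(h(n))$ ticks in total, so the input never exceeds $h(n)$. Hence (g) is used at most $h(n)$ times, and there are at most $h(n)+1$ substitution steps. ∎
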